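# Condorcet Winner Variation Without the Triangle Inequality: Tight Lower Bounds for Non-Stationary Dueling Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax dynamic regret of $K$-armed dueling bandits whose Condorcet Winner Variation is at most $V$, assuming only strong stochastic transitivity. Up to logarithms it is $\min\{T,\,K\sqrt T+V^{1/3}(KT)^{2/3}\}$. This is the rate that Kleine Buening and Saha proved for ANACONDA under the additional stochastic triangle inequality. With that inequality the rate is known to be improvable, and we show that without it the rate is optimal. We also show that no algorithm attains it without knowing $V$: adaptivity costs a factor polynomial in $K$. Finally, if the triangle inequality is kept and strong transitivity is dropped, regret is linear for every $V>0$.

## 1 Introduction

Dueling bandits model sequential decisions in which the only feedback is a noisy comparison of two chosen arms [6]. When preferences drift, the learner is judged against the current Condorcet winner (CW), and any guarantee must depend on a measure of the drift. The earliest measures charge every change of the preference matrix [3, 4].

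Kleine Buening and Saha [1] proposed a more forgiving measure. Their *Condorcet Winner Variation* $\tilde V$ charges only changes in the row of the current winner. Their algorithm ANACONDA does not know $\tilde V$ and has regret $\tilde O(\rho(\tilde V))$ [1, Corollary 5.1], where
$$\rho(V):=K\sqrt T+V^{1/3}(KT)^{2/3}.$$
This result assumes strong stochastic transitivity (SST) and the stochastic triangle inequality (STI). Under the same assumptions, Suk and Agarwal [2] improved it to $\tilde O(\sqrt{KT}+(K\tilde V)^{1/3}T^{2/3})$.

Both proofs pass through significant CW switches, which cannot be tracked once either assumption is removed [2]. However, the SST instance that shows this has $\tilde V$ of order $T$, so it leaves two questions open.

> **Q.1:** *Which assumptions does a guarantee in terms of $\tilde V$ need, and what is the best rate under them?*
>
> **Q.2:** *Can that rate be attained when $\tilde V$ is unknown?*

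### 1.1 Our Contributions

- **A Lower Bound Under SST (towards Q.1).** Every algorithm suffers regret $\Omega(\min\{T,\rho(V)\})$ on some SST sequence with $\tilde V\le V$ (Theorem 3.1). The term $K\sqrt T$ remains however small $V>0$ is.
- **A Matching Algorithm (towards Q.1).** Given $V$, a new algorithm has regret $\tilde O(\rho(V))$ under SST alone (Theorem 4.1).
- **A Price of Adaptivity (towards Q.2).** Without knowledge of the variation, a factor $\Omega(K^{1/45})$ is unavoidable (Theorem 5.1).
- **Impossibility Without SST.** A total order together with STI permits linear regret for every $V>0$ (Theorem 5.2).

The resulting rates, ignoring logarithms and the cap at $T$, are as follows.

| Assumptions | Minimax regret | Attainable for unknown $V$? |
|---|---|---|
| SST and STI [2, 3] | $\sqrt{KT}+(KV)^{1/3}T^{2/3}$ | yes |
| SST (this paper) | $K\sqrt T+(K^2V)^{1/3}T^{2/3}$ | no |
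| STI (this paper) | $T$ | trivially |

### 1.2 Related Works

To our knowledge, the best earlier lower bound in terms of $\tilde V$ is $\Omega((KV)^{1/3}T^{2/3})$, inherited from total variation [3], and no upper bound in terms of $\tilde V$ was known without STI. Suk and Agarwal [5] dispense with STI, but measure drift by total variation or by approximate winner changes. For stationary preferences, a CW alone suffices for regret $O(\sqrt{KT})$ [13].

Our lower bounds build on the idea of Suk and Agarwal [2] of hiding gaps by redrawing the matrix in every round. The new difficulty is to do so while spending no variation. The division into independent blocks follows [7].

Our algorithm borrows random replays from [8, 9, 10] and the use of an incumbent from [6, 2]. Lemma B.2 is a dyadic version of the bad-segment argument in [10, 1].

Marinov and Zimmert [11] prove a price for not knowing the number of switches in multi-armed bandits against an adaptive adversary. Against an oblivious adversary that price is at most polylogarithmic [12]. All our instances are oblivious.

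## 2 Problem Setting

Let $K,T\ge2$. Round $t$ is described by a skew-symmetric matrix $\delta_t\in[-\frac12,\frac12]^{K\times K}$ and a total order $\succ_t$ such that $a\succ_t b$ implies $\delta_t(a,b)\ge0$. The whole sequence is fixed in advance. The top arm $a_t^*$ is the CW, and $g_t(a):=\delta_t(a_t^*,a)$ is the *gap* of arm $a$.

The learner knows $K$ and $T$ and may randomize. It plays $(a_t,b_t)$ and observes $o_t\sim\mathrm{Bern}(\frac12+\delta_t(a_t,b_t))$. Its dynamic regret is
$$\mathrm{DR}(T):=\mathbb E\sum_{t=1}^T\frac{g_t(a_t)+g_t(b_t)}2 .$$

### 2.1 Preference Models

**SST** requires $\delta_t(a,c)\ge\max\{\delta_t(a,b),\delta_t(b,c)\}$ whenever $a\succ_tb\succ_tc$. Checking the possible positions of $c$ shows that this is equivalent to
$$a\succ_t b\quad\Longrightarrow\quad\delta_t(a,c)\ge\delta_t(b,c)\ \text{ for every arm }c.\tag{1}$$

**STI** requires $\delta_t(a,c)\le\delta_t(a,b)+\delta_t(b,c)$ whenever $a\succ_tb\succ_tc$.

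### 2.2 Measure of Non-Stationarity

Following [1], let
$$v_t:=\max_a\big|\delta_{t+1}(a_{t+1}^*,a)-\delta_t(a_{t+1}^*,a)\big|,\qquad \tilde V:=\sum_{t<T}v_t .$$
For an interval $I$, write $\tilde V(I):=\sum_{t\in I}v_t$. We repeat the last matrix after round $T$.

**Lemma 2.1.** Under SST:

1. $g_{t+1}(a)\le g_t(a)+v_t$.
2. If $\delta_t(b,a)>0$, then $g_t(b)\le g_t(a)$.
3. If $g_t(b)<g_t(a)$, then $\delta_t(c,a)\ge\delta_t(c,b)$ for all $c$. In particular, $\delta_t(b,a)\ge0$.

*Proof.* By (1), $g_{t+1}(a)\le\delta_t(a^*_{t+1},a)+v_t\le g_t(a)+v_t$. Also by (1), $b\succ_ta$ implies $\delta_t(c,a)\ge\delta_t(c,b)$ for all $c$, and hence $g_t(a)\ge g_t(b)$. Since the order is total, the hypotheses of parts 2 and 3 each force $b\succ_ta$. ∎

**Remark 2.1 (Ties).** Our constructions have entries in $[-\frac14,\frac14]$ and contain ties. To remove them, add $\varepsilon$ to $\delta_t(a,b)$ and subtract it from $\delta_t(b,a)$ whenever $a\succ_tb$. This preserves SST, makes the CW strict, and changes $\tilde V$ by at most $2\varepsilon T$. The regret of a fixed algorithm is continuous in $\varepsilon$, so all our lower bounds hold for matrices without ties.

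## 3 Proposed Construction: The Carousel

The measure $\tilde V$ inspects an arm's row only in a round where it is the winner and in the preceding round. Many arms can therefore take turns as the winner at no cost, each revealing the gaps only briefly.

Fix an SST matrix $\mu$ and a vector $g\in[0,\frac14]^K$ that is nondecreasing down the order of $\mu$ and satisfies $\mu(a,b)\le g(b)$ for all $a,b$. For arms $w,w'$ with $g(w)=g(w')=0$, define $\mu[w,w']$ by *promoting* both arms. Their rows become $g$, their columns become $-g$, and they move to the top of the order with $w$ first.

Let $W$ be a set of $N$ arms on which $g$ vanishes. The **carousel** $(\mu,g,W)$ draws $w_1,w_2,\dots$ independently and uniformly from $W$, and uses $\mu[w_t,w_{t+1}]$ in its round $t$. A given arm of $W$ is promoted with probability
$$\pi_N:=1-(1-1/N)^2\in[1/N,\,2/N].$$
The mean matrix $\bar\mu$ agrees with $\mu$ except between $w\in W$ and $b\notin W$, where
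$$\bar\mu(w,b)=\mu(w,b)+\pi_N\big(g(b)-\mu(w,b)\big).$$

The *history* in round $t$ consists of all earlier pairs and outcomes, together with $(a_t,b_t)$.

**Lemma 3.1.** Every matrix $\mu[w,w']$ satisfies SST and has gap vector $g$. A carousel has zero variation. For every algorithm, the mean of $o_t-\frac12$ given the history is within $8\|g\|_\infty^2/N$ of $\bar\mu(a_t,b_t)$.

### 3.1 Main Result

**Theorem 3.1 (Lower Bound Under SST).** There is a universal $c>0$ such that, for all $K,T\ge2$, all $V>0$ and every algorithm, some SST sequence with $\tilde V\le V$ has
$$\mathrm{DR}(T)\ge c\,\min\big\{T,\ K\sqrt T+V^{1/3}(KT)^{2/3}\big\}.$$

*Proof Overview.* Put a random half of the arms on a carousel and give the others gap $\Delta$. Every observable margin is then $O(\Delta/K)$, so the learner cannot find a good arm in much fewer than $K^2/\Delta^2$ rounds. Redrawing the good half after that many rounds costs variation $O(\Delta)$. Appendix A proves the lemma and the theorem.

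## 4 A Matching Algorithm: GAUNTLET

**Challenges Without STI.** A bad arm may tie with everything except the current winner, so only a frequent winner can expose it. That frequent winner may itself be eliminated because it loses, by a harmless margin, to another good arm. Exploring arms in search of winners is also costly, since their own gaps may be hidden.

**Key Ideas.** We keep one incumbent and test random challengers against it. Each challenger is in turn tested by shorter-lived challengers, which limits its regret. Longer-lived arms face slightly lower elimination thresholds. By SST, whatever eliminates a good challenger then also eliminates the bad arm that it was testing.

Set
$$H:=\lceil\log_2T\rceil+1,\qquad\kappa:=\frac1{20H},\qquad\beta:=2H^2\sqrt{\log T}.$$
The input is a power of two $m\le T$. Time is cut into blocks $B_0,B_1,\dots$ of lengths $m_k=\min\{2^k,m\}$. The *dyadic intervals* of a block are obtained by repeatedly halving it. Such an interval $I$ has level $\mathrm{lev}(I):=\log_2|I|$ and threshold $\lambda_I:=2\beta(H-\mathrm{lev}(I))$.

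**Algorithm 1: GAUNTLET$(m)$.** Start with an arbitrary incumbent. In each block $B$:

1. **Schedule.** For all dyadic $J\subsetneq I\subseteq B$, draw $\xi_{I,J}\sim\mathrm{Bern}(\kappa\sqrt{|J|/|I|})$. For all dyadic $J\subsetneq B$, draw a uniform arm $x_J$. All draws are independent. The block $B$ is *scheduled*, and $J$ is scheduled if $\xi_{I,J}=1$ for some scheduled $I$.

   A scheduled $J\neq B$ is a *replay*. It is *outer* if no other replay contains it. It is *active* from its first round until it ends or is stopped.

2. **Play.** In round $t$, slot $j\in\{0,\dots,H-1\}$ holds $x_J$ if a replay $J$ of level $j$ is active. Otherwise it holds the incumbent. Draw slots $i_t,j_t$ independently and uniformly, and play their arms.

3. **Test.** After round $t$, consider the replays $J$ that were active in this round and end with it. Such a $J$ *defeats* a dyadic interval $I\supsetneq J$ if
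$$\hat Z(J,I):=H^2\sum_{s\in J}\mathbf 1\{(i_s,j_s)=(\mathrm{lev}(J),\mathrm{lev}(I))\}\,(o_s-\tfrac12)\ \ge\ \lambda_I\sqrt{|J|}.$$
   Each such $J$ is its own *representative*. Stop every active replay that extends beyond $t$ and is defeated. Its representative is any one replay that just defeated it.

4. **Replace.** If an outer replay has just received a representative $J$, and $J$ defeats $B$, then $x_J$ becomes the incumbent.

**Theorem 4.1 (Dynamic Regret of GAUNTLET).** On every SST sequence,
$$\mathrm{DR}(T)=O\Big(\frac{KT\log^{9/2}T}{\sqrt m}+m\tilde V\Big).$$

The proof is in Appendix B. Given a budget $V\le T$, take the largest power of two $m\le\min\{T,(KT/V)^{2/3}\}$. Together with Theorem 3.1, this gives the following.

**Corollary 4.1 (Minimax Rate).** For every $V>0$, the minimax regret over SST sequences with $\tilde V\le V$ is $\min\{T,\rho(V)\}$, up to a factor $O(\log^{9/2}T)$.

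## 5 Limits of Adaptivity and of Weaker Transitivity

GAUNTLET uses $V$ to choose $m$. Some such knowledge is necessary.

**Theorem 5.1 (Price of Adaptivity).** There are universal $c,K_0>0$ such that, for all $K\ge K_0$, all $T\ge K^4$ and every algorithm, some SST sequence has
$$\mathrm{DR}(T)\ge c\,K^{1/45}\rho(\tilde V),$$
where $\tilde V$ is the variation of that sequence.

**Remark 5.1.** At $T=K^4$, this factor exceeds every power of $\log(KT)$. Hence Corollary 5.1 of [1] does not extend to SST alone, for ANACONDA or for any other algorithm, even though its rate is the minimax rate of that class.

*Proof Overview.* We build two environments with nearly the same feedback, in which a small group of leading arms changes repeatedly. In the first, missing the leaders is expensive. In the second, the changes cost little variation, but searching for the leaders is expensive. Carousels hide which cost applies. The proof is in Appendix C.

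**Theorem 5.2 (Linear Regret Without SST).** For all $K\ge3$, all $V>0$ and every algorithm, some sequence of strictly ordered STI matrices has $\tilde V\le V$ and $\mathrm{DR}(T)\ge T/50$.

The proof, in Appendix D, adapts the three-arm example of [2].

## 6 Discussion

The two assumptions in [1] play different roles. SST prevents gaps from growing without variation, and this alone makes small $\tilde V$ sufficient for learning. Adding STI reduces the effective number of arms from $K^2$ to $K$ and removes the polynomial price of adaptivity.

**Future Work.** We do not claim that the exponent $1/45$ is sharp, and the best adaptive rate under SST remains open. So do the logarithmic factors in Corollary 4.1 and the rate against an adversary that reacts to the learner.

## A Proof of Theorem 3.1

### A.1 Preliminaries

Our random environments are finite mixtures of fixed sequences. A lower bound on the average regret therefore holds for one of these sequences.

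For $q\in[\frac14,\frac34]$, the Bernoulli divergence satisfies $\mathrm{kl}(p\|q)\le6(p-q)^2$. Run one algorithm in two environments that share some identically distributed hidden variables. By the chain rule and Pinsker's inequality, the joint laws of these variables and the history satisfy
$$\mathrm{KL}\le6\sum_t\mathbb E(p_t-q_t)^2,\qquad \mathrm{TV}\le\sqrt{\mathrm{KL}/2}.\tag{2}$$
Here $p_t$ and $q_t$ are the two conditional means of $o_t$ given the shared variables and the history. The expectation is taken in the first environment.

### A.2 Proof of Lemma 3.1

We check (1). A promoted row dominates any unpromoted row $b$: in unpromoted columns $g(c)\ge\mu(b,c)$, and in promoted columns $0\ge-g(b)$. Two unpromoted rows keep their order, because $\mu$ satisfies (1) and $g$ is monotone. The arm $w_{t+1}$ has row $g$ in both rounds $t$ and $t+1$, so $v_t=0$.

Let $G=\|g\|_\infty$. All entries lie in $[-G,G]$, and the entries within $W$ vanish. Condition on the history and on $w_1,\dots,w_{t-1}$. Then $w_{t+1}$ is uniform and independent of $w_t$. The only past outcome whose likelihood depends on $w_t$ is $o_{t-1}$, and this likelihood lies in $[\frac12-G,\frac12+G]$.

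Since $\frac{1+2G}{1-2G}\le1+8G$, each value of $w_t$ has conditional probability within $8G/N$ of $1/N$. Each $w\in W$ is therefore promoted with probability within $8G/N$ of $\pi_N$. Promotion changes the entry $(w,b)$ by $g(b)-\mu(w,b)$. This lies in $[0,G]$, because $\mu(b,w)\le g(w)=0$. ∎

### A.3 Bounding Regret Over Blocks

Let
$$Q=\min\big\{T,\lceil(V^2T/K^2)^{1/3}\rceil\big\},\qquad\Delta=\min\Big\{\frac14,\frac K{120}\sqrt{\frac QT}\Big\},\qquad N=\lfloor K/2\rfloor\ge K/3.$$
Split time into $Q$ blocks of length at most $2T/Q$. In each block, draw a fresh uniform set $W$ of $N$ arms. Run the carousel with $\mu=0$, with $g=0$ on $W$, and with $g=\Delta$ elsewhere.

Only block boundaries contribute variation, so
$$\tilde V\le2\Delta(Q-1)\le\frac{\sqrt2K(Q-1)^{3/2}}{60\sqrt T}\le\frac V2 .$$

Fix a block. Given $W$ and the history, Lemma 3.1 puts the mean of each outcome within $2\Delta/N+8\Delta^2/N\le4\Delta/N$ of $\frac12$. Compare this with the environment that draws $W$ but returns fair coins throughout the block. By (2),
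$$\mathrm{KL}\le6\cdot\frac{2T}Q\cdot\frac{16\Delta^2}{N^2}\le\frac18,\qquad\mathrm{TV}\le\frac14 .$$

With fair coins, each played arm lies outside $W$ with probability at least $\frac12$. In the carousel this probability is therefore at least $\frac14$, and $\mathrm{DR}(T)\ge\Delta T/4$.

If $\Delta=\frac14$ or $Q=T$, this bound is $\Omega(T)$. Otherwise it is $\Omega(K\sqrt{QT})=\Omega(\rho(V))$. ∎

## B Proof of Theorem 4.1

### B.1 Preliminaries

Let the last block run to completion. This can only increase regret, and the horizon stays below $2T$. Put
$$A:=3\beta H,\qquad\Gamma:=2AK/\kappa=O(K\log^{9/2}T).$$

Each round contributes to $\hat Z(J,I)$ a term in $[-H^2/2,H^2/2]$. Its conditional mean is the margin $\delta_t$ between the arms in the two slots. Let $\mathcal E$ be the event that, for all dyadic $J\subsetneq I$ in all blocks, $\hat Z(J,I)$ is within $\beta\sqrt{|J|}$ of the sum of these means. There are at most $4TH$ such pairs, so the Azuma–Hoeffding inequality gives
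$$\mathbb P(\mathcal E^c)\le8HT^{-7}\le T^{-3}.$$

Suppose that $J$ defeats $I$ and that the slot of $I$ holds a fixed arm $a$ throughout $J$. On $\mathcal E$ we have $\sum_{t\in J}\delta_t(x_J,a)>0$, since $\lambda_I>\beta$. Lemma 2.1 then gives
$$g_t(x_J)\le g_t(a)\quad\text{for some }t\in J.\tag{3}$$

**Lemma B.1.** Let $J\subsetneq I$ be a replay with arm $b$, and suppose that the slot of $I$ holds $a$ while $J$ is active. Assume that $g_t(b)<g_t(a)$ for all $t\in J$ and that
$$\sum_{t\in J:\,a_t^*=b}g_t(a)\ge A\sqrt{|J|}.$$
Then, on $\mathcal E$, the representative of $J$ defeats $I$.

*Proof.* Suppose that $J$ is its own representative. Lemma 2.1 gives $\delta_t(b,a)\ge0$ on $J$, so $\sum_{t\in J}\delta_t(b,a)\ge A\sqrt{|J|}$. The claim follows from $A-\beta\ge\lambda_I$.

Otherwise $J$ was stopped by its representative $J'$, with arm $c$. By Lemma 2.1,
$$\sum_{t\in J'}\delta_t(c,a)\ge\sum_{t\in J'}\delta_t(c,b)\ge(\lambda_J-\beta)\sqrt{|J'|}.$$
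Hence $\hat Z(J',I)\ge(\lambda_J-2\beta)\sqrt{|J'|}\ge\lambda_I\sqrt{|J'|}$. ∎

### B.2 Witnesses Are Drawn Often Enough

Fix a dyadic interval $I$, a prefix $I'$ of $I$, and a function $f:I'\to[0,\frac12]$. Let $I'_b$ be the part of $I'$ that starts at the first round of $I'$ in which $b$ is the CW. It is empty if there is no such round.

Call $(b,J)$ a *witness* if $J\subsetneq I$ is dyadic, $J\subseteq I'_b$, and
$$\sum_{t\in J:\,a_t^*=b}f(t)\ge A\sqrt{|J|}.$$
A witness is *drawn* if $\xi_{I,J}=1$ and $x_J=b$.

**Lemma B.2.** The probability that no witness is drawn is at most
$$\exp\Big(1-\frac{\sum_{t\in I'}f(t)}{\Gamma\sqrt{|I|}}\Big).$$

*Proof.* The case $|I|=1$ is trivial. Otherwise, for each $b$, partition $I'_b$ into maximal dyadic intervals of length at most $|I|/2$. There are at most two of each length, so the square roots of their lengths sum to at most $5\sqrt{|I|}$.

Repeatedly halve any piece $J$ for which $(b,J)$ is a witness. Singletons are never witnesses, so the process terminates. Each final piece violates the witness inequality, and it is either an initial piece or half of a witness. Summing over final pieces and arms gives
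$$\sum_{t\in I'}f(t)\le A\big(5K\sqrt{|I|}+\sqrt2\,\Sigma\big),\qquad\Sigma:=\sum_{\text{witnesses }(b,J)}\sqrt{|J|}.$$

A witness is drawn with probability $\kappa\sqrt{|J|/|I|}/K$. These events are independent across intervals, and disjoint for different arms on the same interval. So none occurs with probability at most $\exp(-\kappa\Sigma/(K\sqrt{|I|}))$. Substituting the bound on $\Sigma$ and using $5\kappa\le1$ proves the claim. ∎

### B.3 Bounding the Regret of Replays

**Lemma B.3.** Conditionally on $I$ being a replay,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t:\,I\text{ active}}g_t(x_I)\Big]\le3\Gamma\sqrt{|I|}+2|I|\tilde V(I).$$

*Proof.* Condition also on $x_I=a$. The conditioning does not affect $\xi_{I,J}$ or $x_J$ for $J\subsetneq I$. Write $v=\tilde V(I)$.

Let $I^\circ$ be the prefix of $I$ that ends at the last round with $g_t(a)>2v$, or the empty set if there is none. Rounds outside $I^\circ$ contribute at most $2v|I|$. By Lemma 2.1, $g_t(a)>v$ throughout $I^\circ$.

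Take a prefix $I'$ of $I^\circ$ and let $f(t)=g_t(a)$. For a witness $(b,J)$, the arm $b$ had gap zero in a round of $I$ no later than the start of $J$. Thus $g_t(b)\le v<g_t(a)$ on $J$. If a witness is drawn and $\mathcal E$ holds, Lemma B.1 shows that $I$ cannot be active after $I'$.

Let $X$ be the sum of $g_t(a)$ over the active rounds in $I^\circ$. For $x\ge0$, choose $I'$ to be the longest prefix of $I^\circ$ whose gaps sum to at most $x$. If $X>x$, then this sum is at least $x-\frac12$, and $I$ is active after $I'$. Lemma B.2 gives
$$\mathbb P(\mathcal E,\ X>x)\le\min\Big\{1,\ \exp\Big(1-\frac{x-1/2}{\Gamma\sqrt{|I|}}\Big)\Big\}.$$
Integrating over $x$ yields $\mathbb E[\mathbf 1_{\mathcal E}X]\le\frac12+2\Gamma\sqrt{|I|}$. ∎

We now sum over the replays of a block $B$. Let $q_d$ be the probability that a given dyadic interval of length $2^{-d}|B|$ is scheduled, and put $y_d=2^{d/2}q_d$. Then $y_0=1$, and a union bound gives $y_d\le\kappa\sum_{j<d}y_j$. Hence
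$$\mathbb E\sum_{\text{replays }I\subset B}\sqrt{|I|}=\sqrt{|B|}\sum_{d\ge1}y_d\le\sqrt{|B|}\big((1+\kappa)^H-1\big)\le\sqrt{|B|}.$$
The sum of $|I|\tilde V(I)$ over all dyadic $I\subsetneq B$ is at most $|B|\tilde V(B)$. On $\mathcal E$, the replays of $B$ therefore contribute expected total gap at most
$$3\Gamma\sqrt{|B|}+2|B|\tilde V(B).\tag{4}$$

### B.4 Bounding the Regret of the Incumbent

**Lemma B.4.** Let $B=[s,u)$ be a block with initial incumbent $z$ and final incumbent $z'$. Put $v=\tilde V(B)$ and $\Delta=4\Gamma/\sqrt{|B|}$.

1. On $\mathcal E$, the incumbent's gap is at most $g_s(z)+v$ in every round of $[s,u]$.
2. There is an event $\mathcal W$ of probability at least $\frac34$, determined by the draws in Step 1 for $B$, such that $g_u(z')\le\Delta+2v$ on $\mathcal E\cap\mathcal W$.

*Proof.* By Lemma 2.1, $\phi_t(a):=g_t(a)-\sum_{\tau<t}v_\tau$ is nonincreasing in $t$ for every arm $a$.

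The outer replays $I_1,I_2,\dots$ are disjoint, and the incumbent is constant while any one of them is active. Let $u_i$ be the last round of $I_i$, and let $z_i$ be the incumbent after it. Set $u_0=s$ and $z_0=z$.

On $\mathcal E$ we have $\phi_t(z_i)\le\phi_t(z_{i-1})$ in some active round $t$ of $I_i$. This follows from (3) if there is a replacement, and it is trivial otherwise. Consequently, $\phi_t(z_i)\le\phi_{u_{i-1}}(z_{i-1})$ from the last active round of $I_i$ onward. Chaining these inequalities proves part 1. It also gives
$$\phi_u(z')\le\phi_{u_i}(z_i)\quad\text{for every }i.\tag{5}$$

Part 2 is trivial if $\Delta\ge\frac12$. Otherwise apply Lemma B.2 with $I=I'=B$ and $f\equiv\Delta$. A witness is drawn with probability at least $1-e^{-3}$. Let $(b,J)$ be the leftmost among the shortest drawn witnesses, and let $\mathcal W$ be the event that it exists and $J$ is outer.

The event that a particular $(b,J)$ is selected is independent of the coins $\xi_{B,I}$ with $J\subsetneq I\subsetneq B$. These coins all vanish with probability at least $1-\kappa\sum_{d\ge1}2^{-d/2}\ge\frac78$, and then $J$ is outer. Hence $\mathbb P(\mathcal W)\ge\frac34$.

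Assume $\mathcal E\cap\mathcal W$ and write $J=I_i$. Let $\tau$ be the first round of $B$ in which $b$ is the CW. It is no later than the start of $J$. There are two cases.

- *The representative of $J$ defeats $B$.* Then $z_i$ is either $b$ or the arm of the replay that stopped $J$. Using (3) in the latter case, we get $\phi_{u_i}(z_i)\le\phi_\tau(b)$. Since $g_\tau(b)=0$, (5) gives $g_u(z')\le v$.
- *It does not defeat $B$.* Then $z_i=z_{i-1}$. Since $g_t(b)\le v$ on $J$, Lemma B.1 rules out $g_t(z_i)>\Delta+v$ holding throughout $J$. Thus $g_t(z_i)\le\Delta+v$ for some $t\in J$, and (5) gives $g_u(z')\le\Delta+2v$. ∎

### B.5 Summing Over Blocks

Let $\gamma_k$ be the incumbent's expected gap at the start of $B_k$. The event $\mathcal W$ is independent of everything before its block, so
$$\gamma_{k+1}\le\frac{\gamma_k}4+\frac{4\Gamma}{\sqrt{m_k}}+2\tilde V(B_k)+T^{-3}.$$
Multiply by $m_{k+1}\le2m_k$ and sum over $k$. Since $m_0\gamma_0\le\frac12$ and $\sum_k\sqrt{m_k}\le5T/\sqrt m$, we obtain
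$$\sum_km_k\gamma_k=O\big(\Gamma T/\sqrt m+m\tilde V\big).$$

The regret of a round is at most the incumbent's gap plus the gaps of the active replays' arms. Lemma B.4(1) and the last display bound the first part, and (4) bounds the second. The event $\mathcal E^c$ contributes $O(1)$. ∎

## C Proof of Theorem 5.1

### C.1 The Environments

Set
$$r=\lfloor K^{1/45}\rfloor,\quad S=r^5,\quad Q=10^5r^{36},\quad\theta=\frac{r^9}{\sqrt T},\quad n=\Big\lfloor\frac K{4S}\Big\rfloor,\quad h=\Big\lfloor\frac K4\Big\rfloor.$$
Then $K\theta\le K^{-4/5}$ and $T\theta^2=r^{18}\le K^{2/5}$. We take $K$ sufficiently large throughout. In particular, all entries below lie in $[-\frac14,\frac14]$.

Split time into $Q$ *epochs* whose lengths differ by at most one. Group them into $S$ *phases* of $Q/S$ consecutive epochs.

Fix disjoint sets $M_+,M_-$ of $h$ arms each, and $2S$ further disjoint groups of $n$ arms each. Put these groups in a uniformly random order $F_1,\dots,F_{2S}$. In phase $s$, define
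$$L=F_s,\qquad M=M_+\cup M_-,\qquad U=\bigcup_{j>s}F_j,$$
and let $R$ contain all other arms. We specify matrices by their entries between these sets. Unlisted entries are zero unless skew-symmetry determines them.

**Environment 0 (reference).** Use
$$\delta^0(L,M)=\delta^0(M,U)=\theta,\qquad\delta^0(L,R)=\delta^0(L,U)=2\theta.$$

**Environment 1 (missing $L$ is expensive).** In each phase run a carousel with $W=L$, base order $L,M,R,U$, and
$$\mu(L,R)=\mu(L,U)=\mu(M,U)=\theta.$$
Let $g$ equal $0$ on $L$, $\theta/\pi_n$ on $M$, and $\theta+\theta/\pi_n$ on $R\cup U$. The matrix $\mu$ satisfies (1), and $\bar\mu=\delta^0$.

Every arm outside $L$ has gap at least $n\theta/2$, and $\|g\|_\infty\le2n\theta$. Only phase boundaries contribute variation, so
$$\tilde V\le4Sn\theta\le K\theta,\qquad\rho(\tilde V)=O(Kr^3\sqrt T).\tag{6}$$

**Environment 2 (playing $U$ is expensive).** In each epoch draw a fresh uniform sign $\sigma$. Use the base order $L,M_\sigma,M_{-\sigma},R,U$ and
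$$\mu(L,\ M_{-\sigma}\cup R\cup U)=2\theta.$$
Let $g$ equal $0$ on $L\cup M_\sigma$, $2\theta$ on $M_{-\sigma}\cup R$, and $D:=2\theta/\pi_h\in[h\theta,2h\theta]$ on $U$. Run the carousel with $W=M_\sigma$ in all but the last two rounds of the epoch.

For these two closing rounds, let $w$ be the carousel's next winner and fix $\ell\in L$. Let $U'\subseteq U$ be the set $U$ of the next epoch, with $U'=U$ in the final epoch. Let $\nu$ be the SST matrix with $\nu([K]\setminus U',U')=D$, using the same base order with $U'$ last. The closing rounds use $\mu[w,\ell]$ and then $\nu[\ell,\ell]$.

Both matrices satisfy SST and have gap vector $g$, and entering them costs no variation. The first winner of the next epoch lies in $M$. Before and after the boundary, its row equals $D$ on $U'$ and has absolute value at most $2\theta$ elsewhere. Therefore
$$\tilde V\le4\theta Q=O(K/\sqrt T),\qquad\rho(\tilde V)=O(K\sqrt T).\tag{7}$$

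### C.2 The Environments Are Hard to Distinguish

Let $\mathbb P_i$ be the joint law of the group order and the full history in Environment $i$.

**Lemma C.1.** $\mathrm{TV}(\mathbb P_i,\mathbb P_0)\le\frac18$ for $i=1,2$.

*Proof.* Condition on the group order. By (2), it suffices to show that each divergence is at most $1/32$. For Environment 1, Lemma 3.1 bounds it by $6T(32n\theta^2)^2=O(K^{-6/5})$.

Consider a carousel round of Environment 2. Given the history and the current sign $\sigma$, the mean of $o_t-\frac12$ is
$$\delta^0(a_t,b_t)+\sigma\psi(a_t,b_t)+e_t,\qquad\text{where }\psi(L,M_\pm)=\mp\theta,\quad\psi(M_\pm,U)=\pm\theta.$$
The error $e_t$ comes from the entries $\bar\mu(M_\sigma,M_{-\sigma}\cup R)=2\theta\pi_h$ and from Lemma 3.1. It satisfies
$$|e_t|\le4\theta/h+32h\theta^2=O(\theta K^{-4/5}),$$
so in particular $|e_t|\le\theta$.

Let $\bar\sigma_t$ be the mean of $\sigma$ given the history. Compare the law of $\sigma$ and the history in round $t$ with their law when the current epoch uses $\delta^0$ instead. By (2), the divergence is at most $6(2\theta)^2\cdot2T/Q$. Under the second law, $\sigma$ is uniform given the history. The chain rule and Pinsker's inequality thus bound the same divergence from below by $\mathbb E\bar\sigma_t^2/2$. Hence
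$$\mathbb E\bar\sigma_t^2\le96T\theta^2/Q.$$

Now average over $\sigma$ and apply (2) to the whole horizon. In each of the $2Q$ closing rounds, the two means differ by at most $2D$. This gives
$$\mathrm{KL}(\mathbb P_2\|\mathbb P_0)\le12\,T\theta^2\cdot\frac{96T\theta^2}Q+O(T\theta^2K^{-8/5})+48QD^2\le0.012+O(K^{-4/5}).\qquad∎$$

### C.3 Finding the Leaders Requires a Search

Let $y=\lfloor1/(1000\theta^2)\rfloor$. Call a phase *missed* if fewer than $y$ of its rounds involve an arm of $L$. Call it *costly* if arms of $U$ are played at least $Sy/20$ times in it, counting both positions of each duel.

**Lemma C.2.** Under $\mathbb P_0$, each phase is missed or costly with probability at least $\frac34$.

*Proof.* Condition on $F_1,\dots,F_{s-1}$ and on everything observed before phase $s$. More than $S$ groups remain. Earlier phases treated them identically, so $L$ is uniform among them.

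Let $\mathbb Q_j$ be the law of the phase when $L$ is the $j$-th remaining group. Let $\mathbb Q_\emptyset$ be its law when $L$ is empty and all remaining groups belong to $U$. Let $N_j$ count the rounds of the phase so far that involve group $j$. Let $A_j$ be the event that $N_j$ reaches $y$ during the phase, and that $\sum_{i\ne j}N_i<Sy/20$ when it first does so.

On any trajectory, at most $1+S/20$ of the events $A_j$ occur. To see this, consider the last of the corresponding groups to reach $y$: all the others have count at least $y$ at that time. So the average of $\mathbb Q_\emptyset(A_j)$ over $j$ is at most $1/S+1/20$.

The outcome means under $\mathbb Q_\emptyset$ and $\mathbb Q_j$ differ only in rounds that involve group $j$, and then by at most $2\theta$. Stop the phase when $N_j$ reaches $y$, at which point $A_j$ is determined. The divergence between the stopped laws is at most $24\theta^2y\le0.024$. Hence $\mathbb Q_j(A_j)\le\mathbb Q_\emptyset(A_j)+0.11$.

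The average of $\mathbb Q_j(A_j)$ is therefore at most $0.16+1/S\le\frac14$. If $A_j$ fails for the true leading group, the phase is missed or costly. ∎

### C.4 Combining the Bounds

The numbers of missed and costly phases lie in $[0,S]$ and are functions of the group order and the history. Lemmas C.1 and C.2 give
$$\mathbb E_1[\#\text{missed}]+\mathbb E_2[\#\text{costly}]\ge\frac{3S}4-\frac S8-\frac S8=\frac S2 .$$
So one of the two expectations is at least $S/4$.

Suppose it is the first. A phase has at least $T/(2S)$ rounds, and $y\le T/(4S)$. The regret in Environment 1 is then at least
$$\frac S4\cdot\frac T{4S}\cdot\frac{n\theta}2=\Omega(Kr^4\sqrt T).$$

Otherwise, the regret in Environment 2 is at least
$$\frac S4\cdot\frac{Sy}{20}\cdot\frac{h\theta}2=\Omega(Kr\sqrt T).$$

The bounds (6) and (7) hold for every realization. In either case, some fixed sequence has regret $\Omega(r\,\rho(\tilde V))$. ∎

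## D Proof of Theorem 5.2

Partition the arms into three nonempty groups and label them $X_+,X_-,Z$ uniformly at random. Draw independent uniform signs $\sigma_0,\dots,\sigma_T$. In round $t$, set $\delta_t(X_{\sigma_t},X_{-\sigma_t})=\frac14$ and let all other pairs tie. Order the groups as
$$X_{\sigma_t},\,X_{-\sigma_t},\,Z\quad\text{if }\sigma_t=\sigma_{t-1},\qquad\qquad Z,\,X_{\sigma_t},\,X_{-\sigma_t}\quad\text{otherwise}.$$
In both cases the winner has the same row as in the previous round, so $\tilde V=0$.

Given the labels and the history, $\sigma_t$ is uniform, so $o_t$ is a fair coin. The history is therefore independent of the labels, and each played arm lies in $X_+\cup X_-$ with probability $\frac23$.

The only past outcome affected by $\sigma_{t-1}$ is $o_{t-1}$, whose likelihood lies in $[\frac14,\frac34]$. Given the labels and the history, each value of $\sigma_{t-1}$ thus has probability at least $\frac14$. An arm of $X_\pm$ has gap $\frac14$ when $\sigma_{t-1}=\sigma_t=\mp$. Hence
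$$\mathrm{DR}(T)\ge T\cdot\frac23\cdot\frac18\cdot\frac14=\frac T{48}.$$

Finally, break ties as in Remark 2.1, so that every positive entry is $\varepsilon$ or $\frac14+\varepsilon$. Let $a\succ_tb\succ_tc$. If $\delta_t(a,c)=\varepsilon$, then STI holds for this triple. Otherwise $a\in X_{\sigma_t}$ and $c\in X_{-\sigma_t}$. These two groups are adjacent in the order, so $b$ belongs to one of them. One of $\delta_t(a,b)$ and $\delta_t(b,c)$ then equals $\frac14+\varepsilon$, and STI holds again.

For small enough $\varepsilon$, we have $\tilde V\le V$ and $\mathrm{DR}(T)\ge T/50$. ∎
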